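# A Hidden Log Barrier Gives Vanilla Policy Gradient Order-Optimal Regret in Average Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the policy gradient algorithm of Bai, Mondal and Aggarwal (2024) for ergodic average reward Markov decision processes. It uses one trajectory both to estimate advantages and to average scores. We show that this reuse adds the gradient of an explicit regularizer: a log barrier plus the log-determinant of the fundamental matrix of the chain. Its weight is inversely proportional to the epoch length, so lengthening the epochs slowly turns the algorithm into a path-following method. With the same estimator and update rule, one tuning attains regret $\tilde{\mathcal O}(\min\{\sqrt T,1/\Delta_*\})$ against the globally optimal policy, plus a burn-in term. Here $\Delta_*$ is the unknown action gap. The result needs no Fisher non-degeneracy and has no approximation error term. It covers smooth parameterizations with a non-degenerate tangent kernel, including softmax tables and neural networks of width polylogarithmic in $T$. On known instances where exact softmax gradient ascent takes doubly exponential time, the sampled algorithm takes polynomial time.

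## 1 Introduction

In average reward reinforcement learning, an agent acts along one unbroken trajectory and is judged by its regret. Policy gradient (PG) methods suit this setting because they only need to sample from a parameterized policy and differentiate it. Bai et al. (2024) began the regret analysis of such methods under general parameterization. For a plain PG algorithm they gave the bound $\tilde{\mathcal O}(T^{3/4})+T\sqrt{\epsilon_{\rm bias}}$, where $\epsilon_{\rm bias}$ is an approximation error. Ganesh et al. (2025) reduced the first term to $\tilde{\mathcal O}(\sqrt T)$ using Hessian estimates.

These bounds do not show that the algorithms learn. Naskar et al. (2026) proved that, under the assumptions used, every policy in the class is already $\sqrt{\epsilon_{\rm bias}}$-optimal. There is also reason to expect plain PG to fail. Softmax policies have no approximation error, yet exact gradient ascent on them can take time doubly exponential in the effective horizon (Li et al. 2021). An analysis that treats all estimation error as harmful inherits this obstacle.

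We show that the algorithm of Bai et al., once retuned, has order-optimal regret. What makes it work is the bias of its estimator.

### Challenges and Contribution

The estimator has an epoch length $H$ and a rollout length $N$. Lemma 1 shows that its mean is, up to a smaller remainder,

$$
\nabla J+\frac NH\,J\,\nabla\Psi,\qquad 
\Psi(\theta)=\sum_{s,a}\log\pi_\theta(a|s)+\log\det Z^{\pi_\theta},\tag{1}
$$

where $J$ is the average reward and $Z^\pi$ is the fundamental matrix. The second term vanishes as $H\to\infty$. It nevertheless dominates the first on very rare actions, where exact gradient ascent stalls.

We let $H$ grow in proportion to the sum of past step sizes. Every iterate is then $\tilde{\mathcal O}(1/H)$-optimal (Theorem 1), which yields both square-root and polylogarithmic regret (Theorem 2).

There are three difficulties.

1. The bias must be computed uniformly over arbitrarily small action probabilities, although the estimator divides by them and by a random number of rollouts.
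2. An action affects how often its own state is revisited. This creates a second bias of the same order as the barrier, which cannot be treated as an error. We show that it is exactly the gradient of $\log\det Z^\pi$.
3. The useful bias has order $1/H$, while the noise can have order $1/\sqrt H$. The bias prevails because the curvature of $J$ is bounded by a multiple of the optimality gap, which stays of order $1/H$.

## 2 Related Works

| Work | Policies | Update | Guarantee |
|---|---|---|---|
| Wei et al. (2020) | tabular | mirror descent | $\tilde{\mathcal O}(\sqrt T)$ |
| Zhang et al. (2021), discounted | softmax table | PG with explicit barrier | $\tilde{\mathcal O}(T^{5/6})$ |
| Bai et al. (2024) | Fisher non-degenerate | plain PG | $\tilde{\mathcal O}(T^{3/4})+T\sqrt{\epsilon_{\rm bias}}$ |
| Ganesh et al. (2025) | Fisher non-degenerate | Hessian-aided PG | $\tilde{\mathcal O}(\sqrt T)+T\sqrt{\epsilon_{\rm bias}}$ |
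| This work | non-degenerate tangent kernel | plain PG | $\tilde{\mathcal O}(\min\{\sqrt T,1/\Delta_*\})$ + burn-in |

Naskar et al. (2026) avoid Fisher non-degeneracy with a natural gradient method that samples from a separate behavior policy. They obtain $\tilde{\mathcal O}(\epsilon^{-2})$ sample complexity. The neural PG bounds of Wang et al. (2020) contain an error that depends on the width.

For unregularized softmax PG, the rate of Mei et al. (2020) involves a constant that depends on the trajectory. Lattimore (2026) proves polylogarithmic regret in bandits with a step size tuned to the gaps. Labbi et al. (2026) change the parameterization and add a regularizer. To our knowledge, no earlier result gives $\sqrt T$ regret, without an approximation term, for unregularized on-policy gradient ascent on general ergodic MDPs.

We borrow several ideas. The advantage estimator originates with Wei et al. (2020). Agarwal et al. (2021) showed that stationary points of a log-barrier objective are nearly optimal, and Lemma 3(b) adapts their argument. Non-uniform smoothness in PG was developed by Mei et al. (2021). Slowly weakening a barrier is the principle of interior point methods. Chung et al. (2021) observed that reward offsets alter PG dynamics even for unbiased estimators. The effect studied here is a change in the mean.

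## 3 Formulation

The MDP has $S$ states, an action set $\mathcal A_s$ at each state $s$, a transition kernel $P$, and rewards $r(s,a)\in[1/2,1]$. Let $A\ge2$ bound the sizes $|\mathcal A_s|$. Rewards in $[0,1]$ are handled by giving the algorithm $(1+r)/2$, which changes the regret by a factor of two. This shift keeps the coefficient $J$ in (1) away from zero.

A stationary policy $\pi$ has transition matrix $P^\pi$, stationary distribution $d^\pi$, average reward $J^\pi$ and advantage function $A^\pi$.

**Assumption 1.** Every stationary policy induces an irreducible aperiodic chain. Moreover, for all $\pi$ and $s$,
$$\|(P^\pi)^{t_{\rm mix}}(s,\cdot)-d^\pi\|_1\le1/4,\qquad d^\pi(s)\ge1/t_{\rm hit}.$$

In particular, $S\le t_{\rm hit}$. The fundamental matrix is $Z^\pi=(I-P^\pi+\mathbf 1(d^\pi)^\top)^{-1}$.

Let $J^*$ be the optimal average reward over all policies, and let $V^*$ solve the Bellman optimality equation (Puterman 1994, Chapter 8). The gaps
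$$\Delta(s,a)=J^*+V^*(s)-r(s,a)-\sum_{s'}P(s'|s,a)V^*(s')\tag{2}$$
are nonnegative, and each state has an action of gap zero. Let $\Delta_*$ be the minimum, over states with at least two actions, of the second smallest gap. It may be zero. The regret is
$$\mathrm{Reg}_T=\sum_{t=0}^{T-1}\big(J^*-r(s_t,a_t)\big).$$

The policies $\pi_\theta$ are positive and twice continuously differentiable in $\theta$, and the initial policy $\pi_{\theta_1}$ is uniform. Write
$$J(\theta)=J^{\pi_\theta},\qquad \mathcal E(\theta)=J^*-J(\theta),\qquad \psi_\theta(s,a)=\nabla\log\pi_\theta(a|s).$$
The next two assumptions are needed only on the ball $\mathcal B=\{\|\theta-\theta_1\|\le R\}$. Its radius is logarithmic in $T$ and is set in (3).

**Assumption 2.** For $\theta\in\mathcal B$, $\|\psi_\theta(s,a)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le B$.

**Assumption 3.** There is $\mu>0$ such that, for every $\theta\in\mathcal B$ and every array $g$ with $\sum_a g(s,a)=0$ for all $s$,
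$$\Big\|\sum_{s,a}g(s,a)\psi_\theta(s,a)\Big\|\ge\mu\max_{s,a}|g(s,a)|.$$

Assumptions 1 and 2 correspond to those of Bai et al. Assumption 3 replaces their approximation and Fisher assumptions. It does not weight actions by their probabilities, so it remains true as the policy becomes deterministic.

**Remark 1.** If $\pi_\theta(a|s)\propto e^{f_\theta(s,a)}$, the sum in Assumption 3 equals $\sum g\nabla f_\theta$. The assumption therefore holds when the tangent kernel, the Gram matrix of the vectors $\nabla f_\theta(s,a)$, has least eigenvalue at least $\mu^2$.

- The *tabular* class $f_\theta=\theta$, with $\theta_1=0$, has $\mu=1$, $G=2$ and $B=1$ on every MDP.
- Let $f_\theta(s,a)=m^{-1/2}\sum_{i\le m}b_i\sigma(\theta^{(i)}\cdot\phi(s,a))$, with $\|\phi\|,|\sigma'|,|\sigma''|\le1$ and signs $b_i$, initialized in cancelling pairs. Then $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le m^{-1/2}$, so we may take $G=2$ and $B=3$. If the initial kernel has least eigenvalue at least $4\mu^2$, then $\|\sum g\nabla f_\theta\|\ge(2\mu-R\sqrt{SA/m})\|g\|_2$ on $\mathcal B$. Width $m\ge SAR^2/\mu^2$ suffices.

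**Notation.** The learner knows $T\ge3$ and a number $\kappa\ge A+t_{\rm mix}+t_{\rm hit}+G+B+1/\mu$. For a sufficiently large absolute constant $C$, set
$$L=\log T,\quad\varepsilon=\kappa^{-C},\quad N=\lceil L^2/\varepsilon^2\rceil,\quad\alpha=\frac{\varepsilon^4}{N^2L^4},\quad R=\frac L{\varepsilon^2}.\tag{3}$$
We write $X\lesssim Y$ if $X\le\kappa^cY$ for an absolute constant $c$ **that does not depend on $C$**. One factor of $\varepsilon$ therefore absorbs any factor hidden by $\lesssim$. The notation $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O}$ hides fixed powers of $\kappa$ and $L$.

## 4 Algorithm

We first recall the estimator of Bai et al. Run $\pi=\pi_\theta$ for an epoch with times $0,\dots,H-1$. For each state $s$, scan the times $t\le H-1-N$ in order. When $s_t=s$, call $t$ a *start*, record $y_t=\sum_{u=t}^{t+N-1}r(s_u,a_u)$, and resume the scan at $t+2N$.

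Let $M$ be the number of starts for $s$, and let $n(s,a)$ count the visits to $(s,a)$ in the epoch. Define
$$\hat A(s,a)=\frac1M\sum_{\text{starts }t}\Big(\frac{\mathbb 1(a_t=a)}{\pi(a|s)}-1\Big)y_t,\qquad
\omega=\frac1H\sum_{s,a}n(s,a)\hat A(s,a)\psi_\theta(s,a),\tag{4}$$
with $\hat A=0$ if $M=0$. The step size will be limited by the observable quantity
$$v(\theta,\lambda)=\lambda+\sum_{s,a}\Big[\pi_\theta(a|s)\big(1-\pi_\theta(a|s)\big)+\frac{\lambda^3}{\pi_\theta(a|s)^2}\Big].$$

> **Algorithm 1.** Set $\lambda_1=1/2$. For $k=1,2,\dots$:
> 1. Choose a step size $0<\alpha_k\le\alpha/v_k$, where $v_k=v(\theta_k,\lambda_k)$.
> 2. From the current state, run $\pi_{\theta_k}$ for $H_k=\lceil N/\lambda_k\rceil$ steps and compute $\omega_k$ by (4).
> 3. Set $\theta_{k+1}=\theta_k+\alpha_k\omega_k$ and $1/\lambda_{k+1}=1/\lambda_k+\varepsilon\alpha_k$.

Let $K$ be the number of epochs begun before time $T$. In the analysis, the last epoch is run to completion.

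The next two lemmas concern one epoch with an arbitrary initial state. They assume $\theta\in\mathcal B$, $T\ge2N$, $\lambda\le1/2$ and $H=\lceil N/\lambda\rceil\le2T$.

**Lemma 1 (hidden regularizer).** Under Assumptions 1 and 2,
$$\Big\|\mathbf E[\omega]-\nabla J(\theta)-\frac NHJ(\theta)\nabla\Psi(\theta)\Big\|\le\mathcal O\Big(\frac{SAG\,t_{\rm mix}^2L^2}{H}\Big).$$

The remainder grows neither with $N$ nor with the inverse action probabilities.

**Lemma 2.** Under Assumptions 1 and 2, with probability at least $1-T^{-5}$,
$$\|\omega\|\lesssim\mathcal E(\theta)+NL\sqrt{\lambda\,v(\theta,\lambda)}.$$

**Remark 2.** The mechanism is visible with one state and $r\equiv1$. Here $\nabla J=0$ and $\mathbf E\hat A(s,a)=0$. But each use of $a$ at a start raises both $n(s,a)$ and $\hat A(s,a)$, so $\mathbf E[n\hat A]=N(1-\pi(a|s))$. Hence $\mathbf E\omega=(N/H)\sum_a\nabla\log\pi(a|s)$.

The proof of Lemma 3 in Bai et al. omits this dependence: it applies a bound for a fixed pair $(s,a)$ to pairs drawn from the same trajectory. The uniform mean-square bound stated there does not follow from their first two assumptions. In the example, take two tabular actions, one with probability $p\to0$, and fix $N$ and $H$. With probability $p$ that action is played first, and then $\|\omega\|=\Omega(1/p)$. Thus $\mathbf E\|\omega\|^2\to\infty$. Our analysis must therefore show that no action becomes too rare.

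## 5 Global Convergence Analysis

Define rescaled probabilities and a potential by
$$x_\lambda(s,a)=\pi_\theta(a|s)\Big(1+\frac{\Delta(s,a)}\lambda\Big),$$
$$U_\lambda(\theta)=\frac1\lambda\log\frac{J^*}{J(\theta)}-\sum_{s,a}\log x_\lambda(s,a)-\log\det Z^{\pi_\theta}.$$
Then
$$\nabla J+\lambda J\nabla\Psi=-\lambda J\,\nabla U_\lambda.\tag{5}$$
By Lemma 1, the algorithm is approximately stochastic gradient descent on $U_\lambda$. The geometry of this potential is uniform in $\lambda$.

**Lemma 3.** Under Assumptions 1–3, there is $u_0=\mathcal O(\kappa^3)$ with $U_{1/2}(\theta_1)\le u_0$ such that the following hold for all $\theta\in\mathcal B$ and $0<\lambda\le1/2$.

(a) $\|\nabla\mathcal E\|,\|\nabla^2\mathcal E\|\lesssim\mathcal E$, $\ \|\nabla\Psi\|\lesssim1$, and $\|\nabla U_\lambda\|,\|\nabla^2U_\lambda\|\lesssim1+\mathcal E/\lambda$.

(b) If $U_\lambda>u_0$, then $\|\nabla U_\lambda\|>\mu/2$.

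(c) If $U_\lambda\le u_0+1$, then $\mathcal E\lesssim\lambda$ and $e^{-\mathcal O(\kappa^3)}\le x_\lambda(s,a)\lesssim1$ for all $(s,a)$.

Write $\delta_k=\theta_{k+1}-\theta_k$, $h_k=\alpha_k\lambda_k$, $J_k=J(\theta_k)$, $U_k=U_{\lambda_k}(\theta_k)$ and $\nabla U_k=\nabla U_{\lambda_k}(\theta_k)$. Let $\mathcal F_k$ be the history when epoch $k$ begins, including the choice of $\alpha_k$.

**Lemma 4.** Suppose Assumptions 1–3 hold and $T\ge2N$. Let $\tau\le K+1$ be a stopping time such that, for all $k<\tau$,
$$\theta_k\in\mathcal B,\qquad U_k\le u_0+1,\qquad\min_{s,a}\pi_{\theta_k}(a|s)\ge\lambda_k/T.$$
Fix at most $2+S2^A$ sequences of $\mathcal F_k$-measurable vectors $w_k$ with $\|w_k\|\le1$. With probability at least $1-1/T$, for each sequence and all $j\le k<\tau$,
$$\|\delta_k\|^2\le\varepsilon h_k,\qquad
\sum_{i=j}^k\langle w_i,\delta_i+h_iJ_i\nabla U_i\rangle\le\varepsilon\Big(1+\sum_{i=j}^kh_i\Big).\tag{6}$$

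For a sufficiently large absolute constant $C_1$, define
$$\Gamma=\begin{cases}\kappa^{C_1\log A}&\text{for the tabular class},\\ \exp(C_1\kappa^3)&\text{otherwise.}\end{cases}$$
This number depends on neither $T$ nor the gaps.

**Theorem 1.** Suppose Assumptions 1–3 hold and $T\ge\max\{2N,\Gamma\}$. For any step sizes allowed by Algorithm 1, with probability at least $1-1/T$, every $k\le K$ satisfies
$$J^*-J(\theta_k)\lesssim\lambda_k\qquad\text{and}\qquad\min_{s,a}\pi_{\theta_k}(a|s)\ge\lambda_k/\Gamma.$$

## 6 Regret Analysis

Epoch $k$ has length about $N/\lambda_k$, and its policy is $\tilde{\mathcal O}(\lambda_k)$-optimal. Each epoch therefore costs $\tilde{\mathcal O}(1)$ regret, and it remains to count the epochs.

**Theorem 2.** Suppose Assumptions 1–3 hold.

(a) With $\alpha_k=\alpha/v_k$, Algorithm 1 satisfies
$$\mathbf E[\mathrm{Reg}_T]\le\tilde{\mathcal O}\Big(\min\Big\{\sqrt T,\frac1{\Delta_*}\Big\}+\Gamma^2\Big).$$

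(b) If step 1 is replaced by the constant choice $\alpha_k=\bar\alpha:=\alpha\varepsilon/\Gamma^2$, so that the epoch lengths grow linearly, then
$$\mathbf E[\mathrm{Reg}_T]\le\tilde{\mathcal O}(\Gamma\sqrt T).$$

Neither tuning uses $\Delta_*$. The dependence on $T$ and $\Delta_*$ is optimal up to logarithms. Indeed, take two states with rewards $1/2$ and $1$, and let the action set the probability, in $[1/4,3/4]$, of moving to the better state. This is a Bernoulli bandit with $\kappa=\mathcal O(1)$. The minimax bound $\Omega(\sqrt T)$ of Auer et al. (2002) and the asymptotic bound $\Omega(\log T/\Delta_*)$ of Lai and Robbins (1985) both apply.

The estimator can also far outperform the gradient it estimates.

**Corollary 1.** For each $\gamma\in(0.96,1)$ there is an ergodic MDP with $A=3$ on which the tabular class behaves as follows.

- Exact gradient ascent with any constant step below $4(1-\gamma)/5$ needs $2^{2^{\Omega(1/(1-\gamma))}}$ iterations to reach $\mathcal E\le(1-\gamma)/60$.
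- The constant-step algorithm of Theorem 2(b) reaches this accuracy within $T=\mathrm{poly}(1/(1-\gamma))$ transitions, with probability at least $1-1/T$.

## 7 Conclusion

Reusing a trajectory in the estimator of Bai et al. regularizes the objective, and the epoch length sets the strength of the regularizer. With growing epochs, plain PG attains order-optimal regret against the true optimum.

The result has limits. Assumption 3 requires at least $\sum_s(|\mathcal A_s|-1)$ parameters, so it does not cover small policy classes. As in Bai et al., the bounds depend on $t_{\rm hit}\ge S$. We have not optimized the powers of $\kappa$. The burn-in $\Gamma^2$ is polynomial for tabular policies with a bounded number of actions, but our general bound on it is exponential. Whether that is necessary remains open.

## Appendix A. Proofs for the Sections of Algorithm and Global Convergence Analysis

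We omit the policy from $d$, $Z$ and $J$ when it is clear. Lemmas 5–7 are proved independently in Appendix C. Define
$$c(s,a)=\sum_{s'}\big(P(s'|s,a)-P^\pi(s,s')\big)Z(s',s).\tag{7}$$
This is the expected number of extra future visits to $s$ caused by playing $a$ there. It satisfies $\sum_a\pi(a|s)c(s,a)=0$ and, by Lemma 5(a), $|c|\le10t_{\rm mix}$.

### A.1 Proof of Lemma 1

Fix $(s,a)$ and write
$$p=\pi(a|s),\qquad n=n(s,a),\qquad\xi_t=\mathbb 1(a_t=a)/p-1.$$
Put $\ell=1+t_{\rm mix}\lceil20\log_2T\rceil$. By (3), $2\ell\le N$. Let $I_t$ indicate that $t$ is a start for $s$. Then
$$n\hat A(s,a)=\sum_{t:\,I_t=1}\xi_t\,y_t\,n/M.$$

The indicator $I_t$ is determined by the history up to $s_t$. Fix such a history with $I_t=1$, and let $\mathbf E_t$ denote conditional expectation. We have $\mathbf E_t\xi_t=0$ and $\mathbf E_t|\xi_t|\le2$. Because the scan skips ahead, $M$ depends only on this history and on the states from time $t+2N$ onward.

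**Decoupling.** Let $u\ge t$. Suppose $X$ depends on the state-action pairs up to time $u$, and $Y$ depends on the fixed history and the pairs from time $u+\ell$ onward. By Lemma 5(a), whatever happens up to time $u$, the law of $s_{u+\ell}$ is within $2T^{-20}$ of $d$ in $\ell_1$. Hence
$$\big|\mathbf E_t[XY]-\mathbf E_t[X]\mathbf E_t[Y]\big|\le4T^{-20}\,\mathbf E_t|X|\,\sup|Y|.\tag{8}$$
We always place $\xi_t$ in $X$, so no factor $1/p$ enters the error. Below, $\approx$ means equality up to $\mathcal O(T^{-15})$.

Let $q_t=\mathbf E_t[1/M]$. By (8), $\mathbf E_t[|\xi_t|/M]\le2q_t+\mathcal O(T^{-15})$.

Let $n[u,u')$ count the visits to $(s,a)$ in the indicated time interval, and let $\tilde y[u,u')$ be the sum of $r-J$ over it. Split
$$y_t=NJ+\tilde y[t,t+\ell)+\tilde y[t+\ell,t+N).$$
We treat the three parts in turn.

**The constant part.** By (8) with $X=\xi_t$, visits outside $[t,t+\ell)$ contribute $\approx0$ to $\mathbf E_t[\xi_tn/M]$. For the remaining visits,
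$$\mathbf E_t\big[\xi_t\,n[t,t+\ell)\big]=1-p+p\sum_{j=1}^{\ell-1}\Big(\mathrm{Pr}_t(s_{t+j}=s\mid a_t=a)-\mathrm{Pr}_t(s_{t+j}=s)\Big).$$
The series for $Z$ in Lemma 5(a) shows that the sum is $\approx c(s,a)$. Applying (8) with $Y=1/M$ gives
$$\mathbf E_t[\xi_t\,NJ\,n/M]\approx NJ\big(1-p+pc(s,a)\big)q_t.\tag{9}$$

**The early rewards.** By the definition of the advantage and Lemma 5(a),
$$\mathbf E_t\big[\xi_t\tilde y[t,t+\ell)\big]=A^\pi(s,a)+\mathcal O(T^{-19}).$$
Apply (8) with $X=\xi_t\tilde y[t,t+\ell)$ and $Y=(n-n[t,t+2\ell))/M$. The omitted count is at most $2\ell$, and both $|\tilde y[t,t+\ell)|$ and $|A^\pi|$ are $\mathcal O(\ell)$. Therefore
$$\mathbf E_t\big[\xi_t\tilde y[t,t+\ell)\,n/M\big]\approx A^\pi(s,a)\,\mathbf E_t[n/M]+\mathcal O(\ell^2)q_t.\tag{10}$$

**The late rewards.** Visits outside $[t,t+\ell)$ again contribute $\approx0$, by (8) with $X=\xi_t$. What remains is
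$$\mathbf E_t\Big[\xi_t\,n[t,t+\ell)\,\big(\tilde y[t+\ell,t+2\ell)+\tilde y[t+2\ell,t+N)\big)/M\Big].$$
The first summand is $\approx\mathcal O(\ell^2)q_t$. In the second, the three factors $\xi_tn[t,t+\ell)$, $\tilde y[t+2\ell,t+N)$ and $1/M$ are separated by at least $\ell$ steps. Two applications of (8) factor the expectation, and the middle factor has mean $\mathcal O(T^{-19})$. Thus
$$\mathbf E_t\big[\xi_t\tilde y[t+\ell,t+N)\,n/M\big]\approx\mathcal O(\ell^2)q_t.\tag{11}$$

**Summation.** Since $\sum_tI_t=M$,
$$\sum_t\mathbf E[I_tq_t]=\Pr(M\ge1),\qquad\sum_t\mathbf E\big[I_t\mathbf E_t[n/M]\big]=\mathbf E[n\mathbb 1(M\ge1)].$$
As $H\ge2N$, Lemma 5(b) gives $\Pr(M=0)\le T^{-20}$. Lemma 5(a) gives $\mathbf En=Hd(s)p+\mathcal O(t_{\rm mix})$. Summing (9)–(11) over $t$ yields
$$\mathbf E[n\hat A(s,a)]=Hd(s)pA^\pi(s,a)+NJ\big(1-p+pc(s,a)\big)+\mathcal O(\ell^2).$$

Multiply by $\psi_\theta(s,a)/H$ and sum over $(s,a)$. The first term gives $\nabla J$ by the policy gradient theorem, $\nabla J=\sum d\pi A^\pi\psi$ (Bai et al. 2024, Lemma 1). Since $\sum_a\pi\psi=0$, the second gives $(NJ/H)\sum(1+\pi c)\psi$. By Lemma 6, this equals $(NJ/H)\nabla\Psi$. ∎

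### A.2 Proof of Lemma 2

Keep the notation of A.1. We have $SA\le T$ and $H\le2T$. By union bounds, the following three statements hold for all pairs with probability at least $1-T^{-5}$.

First, every $N$ consecutive times in the epoch include a visit to $s$, by Lemma 5(b). The first start then occurs before time $N$, and later starts follow within $3N$ steps until the scan ends. So $M\ge1+\lfloor(H-2N)/(3N)\rfloor\ge H/(5N)\ge1/(5\lambda)$.

Second, each step visits $(s,a)$ with conditional probability at most $p$. The Chernoff bound gives $n\le2Hp+\mathcal O(L)$, and hence $n/H\le2(p+\lambda)$.

Third, continue the chain and the scan indefinitely. By the strong Markov property, the values $\xi_ty_t$ at successive starts are independent and identically distributed. They have mean $A^\pi(s,a)+\mathcal O(T^{-19})$, variance at most $N^2/p$, and magnitude at most $N/p$. Bernstein's inequality, with a union bound over the possible values of $M$, gives
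$$|\hat A(s,a)-A^\pi(s,a)|\le\mathcal O(NL)\big(\sqrt{\lambda/p}+\lambda/p\big).$$

Considering $p\ge\lambda$ and $p<\lambda$ separately, we obtain
$$\frac nH|\hat A(s,a)|\lesssim(p+\lambda)|A^\pi(s,a)|+NL\big(\sqrt{\lambda p}+\lambda^2/p\big).$$
By Lemma 5, the first term is $\lesssim\mathcal E+\lambda$. Also, $\psi(s,a)=\sum_b\pi(b|s)(\psi(s,a)-\psi(s,b))$ implies $\|\psi(s,a)\|\le2G(1-p)$. Each of $\lambda$, $(1-p)\sqrt{\lambda p}$ and $\lambda^2/p$ is at most $\sqrt{\lambda v}$. Summing over $(s,a)$ completes the proof. ∎

### A.3 Proof of Lemma 3

**(a)** By Lemma 5(c), $\mathcal E=\sum d(s)\pi(a|s)\Delta(s,a)$, a sum of nonnegative terms. By Lemma 6, the first two derivatives of each term are $\lesssim$ the term itself. This proves the bounds on $\mathcal E$. The first two derivatives of $\Psi$ are $\lesssim1$, by Assumption 2 and Lemma 6. Since $J\ge1/2$, the bounds on $U_\lambda$ follow.

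**(b)** By the policy gradient theorem, Lemma 6 and $\sum_a\pi\psi=0$,
$$-\nabla U_\lambda=\sum_{s,a}g(s,a)\psi_\theta(s,a),$$
where
$$g(s,a)=1-\pi(a|s)\Big[|\mathcal A_s|-c(s,a)-\frac{d(s)A^\pi(s,a)}{\lambda J}\Big].\tag{12}$$
Each row of $g$ sums to zero. Since $|A^\pi+\Delta|\lesssim\mathcal E$ by Lemma 5(c),
$$|1-g(s,a)|\lesssim(1+\mathcal E/\lambda)\,x_\lambda(s,a).\tag{13}$$

Suppose $\|\nabla U_\lambda\|\le\mu/2$. Assumption 3 gives $|g|\le1/2$ everywhere, so every bracket in (12) is positive. By Lemma 5(c),
$$\mathcal E\le\max_{s,a}A^\pi(s,a)\le\lambda\,t_{\rm hit}(A+10t_{\rm mix})=\mathcal O(\kappa^2)\lambda.$$
Now (13) and $1-g\ge1/2$ give $x_\lambda\ge\kappa^{-\mathcal O(1)}$.

Because $J,J^*\in[1/2,1]$, we have $\mathcal E\le\log(J^*/J)\le2\mathcal E$. Together with Lemma 5(a), this gives
$$U_\lambda\le\mathcal O(\kappa^2)+\mathcal O(SA\log\kappa)+S\log(5t_{\rm mix})=\mathcal O(\kappa^3).$$
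At $\theta_1$ we have $x_{1/2}\ge1/A$, so $U_{1/2}(\theta_1)\le\mathcal O(\kappa^3)$ as well. Take $u_0$ to be the larger of the two bounds.

**(c)** Put $z=\mathcal E/\lambda$. Lemma 5(c) gives $x_\lambda\le1+t_{\rm hit}z$, so
$$u_0+1\ge U_\lambda\ge z-SA\log(1+t_{\rm hit}z)-S\log(5t_{\rm mix}).$$
Hence $z=\mathcal O(\kappa^3)$ and $x_\lambda\lesssim1$. Isolating one pair in the definition of $U_\lambda$ gives
$$-\log x_\lambda(s,a)\le u_0+1+SA\log(1+t_{\rm hit}z)+S\log(5t_{\rm mix})=\mathcal O(\kappa^3).\qquad∎$$

### A.4 Proof of Lemma 4

We first record some properties of the schedule. Since $v_k\ge\lambda_k$, we have $h_k\le\alpha$. Also $\lambda_k/\lambda_{k+1}=1+\varepsilon h_k\le2$. Thus $H_k\le2T$ for all $k\le K$, and $\prod_{k\le K}(1+\varepsilon h_k)=\lambda_1/\lambda_{K+1}\le T$. It follows that
$$\sum_{k\le K}h_k\le2L/\varepsilon.\tag{14}$$

Let $k<\tau$. Lemma 3(c) gives $\mathcal E(\theta_k)\lesssim\lambda_k\le\sqrt{\lambda_kv_k}$. By Lemma 2, with conditional probability at least $1-T^{-5}$,
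$$\|\delta_k\|^2\lesssim\alpha_k^2N^2L^2\lambda_kv_k\le\alpha N^2L^2h_k=\varepsilon^4h_k/L^2.$$
So the event $\mathcal G_k=\{\|\delta_k\|^2\le\varepsilon^3h_k/L^2\}$ fails with conditional probability at most $T^{-5}$. With probability at least $1-T^{-4}$, it holds for all $k<\tau$. This gives the first part of (6).

Let $m_k=\mathbf E[\delta_k\mathbb 1(\mathcal G_k)\mid\mathcal F_k]$. Three errors separate $m_k/\alpha_k$ from the expression in (5).

- The remainder in Lemma 1 is $\lesssim L^2/H_k\le\varepsilon^2\lambda_k$.
- Rounding $H_k$ contributes $\lesssim|N/H_k-\lambda_k|\le\lambda_k/N$.
- We always have $\|\omega_k\|\le GN/\min\pi_{\theta_k}\le2GT^2$. So restricting to $\mathcal G_k$ contributes at most $2GT^{-3}\lesssim\lambda_k/N$.

Therefore
$$\|m_k+h_kJ_k\nabla U_k\|\lesssim\varepsilon^2h_k.\tag{15}$$

For one of the given sequences, define the martingale differences
$$\zeta_k=\mathbb 1(k<\tau)\,\langle w_k,\delta_k\mathbb 1(\mathcal G_k)-m_k\rangle.$$
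With $\beta=L\varepsilon^{-3/2}$, Hoeffding's lemma gives $\mathbf E[e^{\beta\zeta_k}\mid\mathcal F_k]\le e^{h_k/2}$. Apply the maximal inequality for nonnegative supermartingales from each starting index $j\le T$, and take a union bound over $j$ and the sequences. With probability at least $1-T^{-2}$, for all $j\le k<\tau$,
$$\sum_{i=j}^k\zeta_i\le\frac1\beta\Big(\frac12\sum_{i=j}^kh_i+\log\big(T^3(2+S2^A)\big)\Big)\lesssim\varepsilon^{3/2}\Big(1+\sum_{i=j}^kh_i\Big).$$
Combining this with (15) proves the second part of (6). ∎

### A.5 Proof of Theorem 1

We maintain the invariants
$$\text{(I)}\quad\|\theta_k-\theta_1\|\le R-1,\qquad\qquad\text{(II)}\quad U_k\le u_0+1.$$
By Lemma 3(c) and $\Delta\le11t_{\rm mix}$, they imply both conclusions of the theorem with $\Gamma=\exp(C_1\kappa^3)$.

**An extra invariant for the tabular class.** Let $x_k$ denote $x_{\lambda_k}$ at $\theta_k$. Let $z_k(s,\cdot)$ be $\log x_k(s,\cdot)$ minus its unweighted mean over $\mathcal A_s$. Take $D=C_2\log\kappa$ for a large absolute constant $C_2$. For nonempty $I\subseteq\mathcal A_s$, define
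$$X_k^{s,I}=\sum_{a\in I}z_k(s,a)-\varphi_s(|I|),\qquad\varphi_s(i)=iD\sum_{j=i+1}^{|\mathcal A_s|}\frac1j.$$
For $I=\mathcal A_s$ this is zero. In the tabular case we also maintain
$$\text{(III)}\quad X_k^{s,I}\le1\quad\text{for all }s,I.$$

Applied to singletons and their complements, (III) gives $-1-D\le z_k(s,a)\le1+D\log A$. Since $\max_ax_k(s,a)\ge1/A$, it follows that $x_k\ge\kappa^{-\mathcal O(\log A)}$. This gives $\pi_{\theta_k}\ge\lambda_k/\Gamma$ with the tabular value of $\Gamma$.

**Initialization.** Invariants (I) and (II) hold at $k=1$. The entries of $z_1(s,\cdot)$ sum to zero and lie in an interval of length $\log(1+22t_{\rm mix})\le D$. So any $i$ of them sum to at most $Di(|\mathcal A_s|-i)/|\mathcal A_s|\le\varphi_s(i)$. Hence $X_1^{s,I}\le0$.

Let $\tau$ be the first index that exceeds $K$ or violates an invariant. Since $\Gamma\le T$, Lemma 4 applies. Let $\rho(\theta)=\sqrt{1+\|\theta-\theta_1\|^2}$. We apply the lemma to the sequences $\nabla\rho(\theta_k)$ and $\nabla U_k$ and, in the tabular case, to the indicator vectors $\mathbf 1_{s,I}$. Before $\tau$ all of them have norm $\lesssim1$. After rescaling, (6) holds for them with $\varepsilon$ replaced by some $\varepsilon'\lesssim\varepsilon$. We enlarge $\varepsilon'$ by factors $\lesssim1$ when needed.

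Work on this event and fix $k<\tau$. We show that the invariants hold at $k+1$, which forces $\tau=K+1$.

**Invariant (I).** The function $\rho$ is 1-Lipschitz and 1-smooth. By (6) and (14),
$$\rho(\theta_{k+1})\le1+\sum_{i\le k}\Big(\langle\nabla\rho(\theta_i),\delta_i\rangle+\tfrac12\|\delta_i\|^2\Big)\lesssim1+\sum_{i\le k}h_i\lesssim L/\varepsilon.$$
Since $R=L/\varepsilon^2$, this proves (I).

**Invariant (II).** Let $i\le k$. Since $\|\delta_i\|\le\varepsilon$, the segment from $\theta_i$ to $\theta_{i+1}$ lies in $\mathcal B$. By Lemma 3(a) and Grönwall's inequality, $\mathcal E\le2\mathcal E(\theta_i)\lesssim\lambda_i$ on this segment. Hence $\|\nabla^2U_{\lambda_i}\|\lesssim1$ there.

Decreasing $\lambda$ can only increase $x_\lambda$, so
$$U_{\lambda_{i+1}}(\theta_{i+1})-U_{\lambda_i}(\theta_{i+1})\le2\varepsilon\alpha_i\mathcal E(\theta_{i+1})\lesssim\varepsilon h_i.$$
Taylor's theorem and (6) now give, for every $j\le k$,
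$$U_{k+1}-U_j\le-\sum_{i=j}^kh_iJ_i\|\nabla U_i\|^2+\varepsilon'\Big(1+\sum_{i=j}^kh_i\Big).$$
Whenever $U_i>u_0$, Lemma 3(b) gives $J_i\|\nabla U_i\|^2\ge\mu^2/8\ge\varepsilon'$. Lemma 7, applied to $U_i-u_0$, proves (II).

**Invariant (III).** In the tabular class, $-\nabla U_i$ is the array $g_i$ of (12), and each row of $\delta_i$ sums to zero. In one epoch, $\log(1+\Delta/\lambda_i)$ increases by at most $\varepsilon h_i$. Thus, for a nonempty proper subset $I$,
$$X_{i+1}^{s,I}-X_i^{s,I}\le\langle\mathbf 1_{s,I},\delta_i\rangle+A\varepsilon h_i.$$
Using (6) and the zero row sums of $g_i$, we get
$$X_{k+1}^{s,I}-X_j^{s,I}\le-\sum_{i=j}^kh_iJ_i\sum_{a\notin I}g_i(s,a)+\varepsilon'\Big(1+\sum_{i=j}^kh_i\Big).\tag{16}$$

Suppose $X_i^{s,I}>0$. Put $m=|I|$ and take $a\notin I$. Then $\max_bz_i(s,b)\ge\varphi_s(m)/m$. Invariant (III) for $I\cup\{a\}$ gives $z_i(s,a)\le1+\varphi_s(m+1)-\varphi_s(m)$. By the definition of $\varphi_s$,
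$$\frac{\varphi_s(m)}m-\varphi_s(m+1)+\varphi_s(m)=D.$$
Hence $x_i(s,a)\le e^{1-D}\max_bx_i(s,b)\lesssim e^{-D}$, by Lemma 3(c).

The factors hidden here and in (13) do not depend on $C_2$. For large $C_2$, (13) therefore gives $g_i(s,a)\ge1/2$. So the drift $-J_i\sum_{a\notin I}g_i(s,a)$ in (16) is at most $-1/4$ whenever $X_i^{s,I}>0$. Its magnitude is always $\lesssim1$, and $h_i\le\varepsilon^4$. Lemma 7 proves (III). ∎

## Appendix B. Proofs for the Section of Regret Analysis

### B.1 Proof of Theorem 2

If $T<\max\{2N,\Gamma\}$, both bounds follow from $\mathrm{Reg}_T\le T$. Assume otherwise. Telescoping (2) gives
$$\mathbf E[\mathrm{Reg}_T]=\mathbf E\sum_{t<T}\Delta(s_t,a_t)+\mathbf E[V^*(s_T)-V^*(s_0)].$$
Let $k(t)$ be the epoch containing time $t$. By Lemma 5,
$$\mathbf E[\mathrm{Reg}_T]\le t_{\rm hit}\,\mathbf E\sum_{t<T}\mathcal E(\theta_{k(t)})+10t_{\rm mix}.$$
On the event of Theorem 1, the sum is $\lesssim\sum_{k\le K}H_k\lambda_k\le2NK$. The complement contributes at most 1 to its expectation. It therefore suffices to bound $K$ on that event.

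**(a)** Let $a^*$ be an action of gap zero at $s$. By Lemma 5(c),
$$\sum_a\pi(a|s)\big(1-\pi(a|s)\big)\le2\big(1-\pi(a^*|s)\big)\le2\min\{1,t_{\rm hit}\mathcal E/\Delta_*\},$$
where the minimum is 1 if $\Delta_*=0$. Theorem 1 then gives
$$v_k\lesssim\min\{1,\lambda_k/\Delta_*\}+\lambda_k\Gamma^2.$$

Each epoch increases $1/\lambda_k$ by $\varepsilon\alpha/v_k$. So the number of epochs with $1/\lambda_k\in[W,2W)$ is
$$\lesssim\frac{\min\{W,1/\Delta_*\}+\Gamma^2}{\varepsilon\alpha}.$$
Summing over the $\mathcal O(L)$ dyadic values of $W$ gives $K=\tilde{\mathcal O}(1/\Delta_*+\Gamma^2)$.

Alternatively, sum only over $W\le\sqrt T$. All remaining epochs are longer than $\sqrt T$, so there are at most $\sqrt T+1$ of them. This gives $K=\tilde{\mathcal O}(\sqrt T+\Gamma^2)$.

**(b)** Couple the constant-step run with the run that uses $\alpha_k=\min\{\bar\alpha,\alpha/v_k\}$. Theorem 1 applies to the latter. On its event, $v_k\le1+S+SA\Gamma^2\le\Gamma^2/\varepsilon$ for every $k\le K$, so the two runs coincide.

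Since $H_k\ge\varepsilon\bar\alpha(k-1)$ and $\sum_{k<K}H_k<T$,
$$K\le2+\sqrt{2T/(\varepsilon\bar\alpha)}=\tilde{\mathcal O}(\Gamma\sqrt T).\qquad∎$$

### B.2 Proof of Corollary 1

We use Theorem 1 of Li et al. (2021), which gives absolute constants $c_1,c_2,c_3>0$ with the following property. For $\gamma\in(0.96,1)$ and $S\ge c_3(1-\gamma)^{-6}$, there is a $\gamma$-discounted MDP with $S$ states, at most three actions per state and rewards in $[-1,1]$. On it, run exact softmax PG from the uniform policy, with uniform initial state distribution $\nu$ and step $\eta<(1-\gamma)^2/5$. Reaching $V_\gamma^*(\nu)-V_\gamma^\pi(\nu)\le0.07$ then takes at least $(c_1/\eta)S^{2^{c_2/(1-\gamma)}}$ iterations.

Take $S=\Theta((1-\gamma)^{-6})$. Replace the kernel by $\gamma P+(1-\gamma)\nu$ and the reward by $(3+r)/4$. The new MDP is ergodic, with $t_{\rm mix}=\mathcal O(1/(1-\gamma))$ and $t_{\rm hit}\le S/(1-\gamma)$. Its stationary distribution is the discounted occupancy measure of the original MDP, so
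$$J^\pi=\frac34+\frac{1-\gamma}4V_\gamma^\pi(\nu).$$
Exact ascent on $J$ with step $\eta'$ is therefore the iteration of Li et al. with $\eta=\eta'(1-\gamma)/4$. Since $4/60<0.07$, the lower bound follows.

For the sampled algorithm, $A=3$ makes both $\kappa$ and $\Gamma$ polynomial in $1/(1-\gamma)$. On the event used in B.1(b), $T\le KH_K$ gives
$$\mathcal E(\theta_K)\lesssim\lambda_K\le2NK/T=\tilde{\mathcal O}(\Gamma/\sqrt T).$$
A polynomially large $T$ therefore suffices. ∎

## Appendix C. Some Auxiliary Lemmas for the Proofs

**Lemma 5.** Under Assumption 1, the following hold for every stationary policy $\pi$, with $\mathcal E=J^*-J^\pi$.

(a) We have $\|(P^\pi)^t(s,\cdot)-d\|_1\le2\cdot2^{-\lfloor t/t_{\rm mix}\rfloor}$ and
$$Z=I+\sum_{t\ge1}\big((P^\pi)^t-\mathbf 1d^\top\big).$$
Moreover, $\|Z\|_\infty\le5t_{\rm mix}$, $\det Z>0$ and $|\log\det Z|\le S\log(5t_{\rm mix})$. We may take $|V^*|\le5t_{\rm mix}$, and $|A^\pi|,\Delta\le11t_{\rm mix}$.

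(b) From any initial state, a given block of $N$ consecutive times misses a given state with probability at most $T^{-20}$.

(c) We have $\mathcal E=\sum_{s,a}d(s)\pi(a|s)\Delta(s,a)$ and $\mathcal E\le\max A^\pi$. Also, $\sum_a\pi(a|s)\Delta(s,a)\le t_{\rm hit}\mathcal E$ and $|A^\pi+\Delta|\le11t_{\rm mix}t_{\rm hit}\mathcal E$.

*Proof.* (a) Any two rows of $(P^\pi)^{t_{\rm mix}}$ are within $1/2$ in $\ell_1$. This matrix therefore contracts zero-sum row vectors by a factor of at most $1/4$, which gives the mixing bound. The formula for $Z$ is the Neumann series of $P^\pi-\mathbf 1d^\top$, and summing gives $\|Z\|_\infty\le1+4t_{\rm mix}$.

The eigenvalues of $Z^{-1}$ are $1$ and the numbers $1-\sigma$, where $\sigma$ runs over the other eigenvalues of $P^\pi$. These satisfy $|\sigma|<1$, so the determinant is positive. The bound on its logarithm follows from $\|Z\|_\infty\le5t_{\rm mix}$ and $\|Z^{-1}\|_\infty\le3$.

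Let $r^\pi(s)=\sum_a\pi(a|s)r(s,a)$. The vector $Zr^\pi$ is a differential value function, so
$$A^\pi(s,a)=r(s,a)-r^\pi(s)+\sum_{s'}\big(P(s'|s,a)-P^\pi(s,s')\big)(Zr^\pi)(s').\tag{17}$$
The remaining bounds follow, since $-\Delta$ is the advantage of an optimal policy.

(b) Let $m=t_{\rm mix}\lceil\log_2(4t_{\rm hit})\rceil$. By (a), after $m$ steps from any state, the chain is at the given state with probability at least $1/(2t_{\rm hit})$. The miss probability is thus at most $\exp(-\lfloor(N-1)/m\rfloor/(2t_{\rm hit}))$. This is at most $T^{-20}$ by (3).

(c) Averaging (2) under $d(s)\pi(a|s)$ gives the identity. With $d(s)\ge1/t_{\rm hit}$, it also gives the bound on $\sum_a\pi\Delta$. Averaging the Bellman equation of $\pi$ under the stationary state-action law of an optimal policy expresses $\mathcal E$ as a mean of $A^\pi$, so $\mathcal E\le\max A^\pi$.

Finally, by (2), the rewards $r$ and $-\Delta$ differ by a constant and a term $V^*-PV^*$. They therefore have the same advantage function. Apply (17) with $-\Delta$ in place of $r$. ∎

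**Lemma 6.** Under Assumptions 1 and 2, on $\mathcal B$,
$$\nabla\log\det Z=\sum_{s,a}\pi(a|s)c(s,a)\psi_\theta(s,a).$$
The first two derivatives of $\log\det Z$ have norm $\lesssim1$. Those of $d(s)\pi(a|s)$ have norm $\lesssim d(s)\pi(a|s)$.

*Proof.* Use dots for derivatives along a line of unit speed. Assumption 2 gives $|\dot\pi|\le G\pi$ and $|\ddot\pi|\le(G^2+B)\pi$. Hence $\|\dot P^\pi\|_\infty,\|\ddot P^\pi\|_\infty\lesssim1$.

Differentiating $d^\top P^\pi=d^\top$, $d^\top\mathbf 1=1$ and the definition of $Z$ gives
$$\dot d^\top=d^\top\dot P^\pi Z,\qquad\dot Z=Z(\dot P^\pi-\mathbf 1\dot d^\top)Z.$$
So $\dot d$, $\dot Z$ and $\ddot d$ are all $\lesssim1$. Since $d(s)\ge1/t_{\rm hit}$, the claim about $d\pi$ follows.

As $\dot d^\top Z\mathbf 1=\dot d^\top\mathbf 1=0$, Jacobi's formula shows that the derivative of $\log\det Z$ is
$$\operatorname{tr}(\dot P^\pi Z)=\sum_{s,a}\dot\pi(a|s)\sum_{s'}P(s'|s,a)Z(s',s)=\sum_{s,a}\dot\pi(a|s)c(s,a).$$
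The last step uses $\sum_a\dot\pi(a|s)=0$. The second derivative is $\operatorname{tr}(\ddot P^\pi Z+\dot P^\pi\dot Z)$, whose magnitude is $\lesssim1$. ∎

**Lemma 7.** Let $X_1\le0$, and let $h_i,\varepsilon',\Lambda\ge0$. Suppose that for every $j\le k$,
$$X_{k+1}-X_j\le\sum_{i=j}^kq_ih_i+\varepsilon'\Big(1+\sum_{i=j}^kh_i\Big).$$
Suppose also that for every $i\le k$ we have $q_i\le\Lambda$ and $\varepsilon'+(\Lambda+\varepsilon')h_i\le1$, and that $q_i\le-\varepsilon'$ whenever $X_i>0$. Then $X_{k+1}\le1$.

*Proof.* Take the largest $j\le k$ with $X_j\le0$. For $j<i\le k$ we have $(q_i+\varepsilon')h_i\le0$. Hence $X_{k+1}\le\varepsilon'+(\Lambda+\varepsilon')h_j\le1$. ∎
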